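\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{ques}{Question}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof for coded caching with linear subpacketization and near constant rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Xu, Ge and Liu obtained coded caching schemes for $K$ users with subpacketization $F=K$, rate at most $K^{\delta}$ and memory ratio at most $K^{-\varepsilon}$, where $\delta>0$ is arbitrary, $\varepsilon=\varepsilon(\delta)>0$ and $K$ is large. Their proof rests on a theorem of Pach and Tomon on rainbow arithmetic progressions, and an earlier proof rests on nearly complete Ruzsa--Szemer\'edi graphs. We give a direct proof in three short paragraphs, with better exponents than those of Xu et al. The placement is a test on one inner product, and the delivery comes from one explicit polynomial. The only estimates are Hoeffding's inequality and a count of monomials, and nothing is colored. The placement is uncoded and the delivery is linear over any field. A short variant, which does use a coloring, has one-shot XOR delivery and still meets the bounds of Xu et al.
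\end{abstract}

\section{Introduction}

A network can lighten its busiest hours by storing content near the users in advance. Maddah-Ali and Niesen \cite{MN} showed that, if the stored content is chosen with care, a single coded broadcast serves many users at once. For a fixed memory ratio their scheme has bounded rate, but it cuts each file into a number of packets that is exponential in the number $K$ of users.

Much later work aims to reduce this number, the subpacketization $F$. Yan et al.\ \cite{YCTC} introduced placement delivery arrays (PDAs). Shangguan et al.\ \cite{SZG} related them to $(6,3)$-free hypergraphs, and showed that they cannot combine constant rate with linear subpacketization at a fixed memory ratio below one. Recent constructions with $F=K$ include \cite{CWWC,WPCWC}.

Shanmugam et al.\ \cite{STD} first showed that $F=K$ is compatible with rate $K^{\delta}$ and memory ratio $K^{-\varepsilon}$. They used the nearly complete Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS}, whose construction was later simplified by Alon and Shraibman \cite{AS}. Xu, Xu, Ge and Liu \cite{XXGL} reached this regime through a theorem of Pach and Tomon \cite{PT} on rainbow arithmetic progressions. This is the main new scheme of \cite{XXGL}, and it is the result that we reprove.

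These proofs share one plan. They restrict to a thin spherical shell and show that conflicting points are close together. They then count the lattice points in a ball, color the conflict graph greedily, and turn the color classes into transmissions. Our observation is that coded caching does not need the color classes. A matrix of low rank is enough, and such a matrix can be written down.

We prove the following.
\begin{enumerate}
\item For all integers $C\geq2$, $d\geq1$ and $1\leq K\leq C^d/2$, there is an explicit scheme with $F=K$, uncoded placement and linear delivery. Each user stores at most $C^de^{-d/(4C^4)}$ packets of each file, and the server sends at most $(10C)^d$ packets. This improves both exponents of \cite{XXGL}. The proof uses no shell, no count of lattice points in a ball and no coloring.
\item In this scheme a user may combine several transmissions to decode one packet, as the model of \cite{XXGL} allows. If each packet must be decoded from a single XOR, then $(30C)^d$ transmissions suffice, which is still within the bound of \cite{XXGL}. This supplement uses the greedy coloring of the earlier proofs.
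\end{enumerate}

The ingredients have a history. Sorting grid points by their norm is Behrend's idea \cite{Beh}. The grid, the grouping of pairs by their sum and the use of Hoeffding's inequality are as in \cite{AMS,AS}. Translating a slab along its normal vector occurs in the graphs of Fischer et al.\ \cite{FLN}. Broadcasting a row basis of a matrix is the minrank method of Bar-Yossef et al.\ \cite{BBJK}. Bounds on minrank by low-degree polynomials, in the tradition of Frankl and Wilson \cite{FW}, appear in \cite{LS,Hav}. For $0/1$-vectors of fixed weight, our matrix is essentially the one that Golovnev and Haviv \cite{GH} use for generalized Kneser graphs. To our knowledge, what is new here is the use of such a matrix in place of the Ruzsa--Szemer\'edi graph or the rainbow set.

Section~\ref{pre} fixes the model and states the target theorem. Section~\ref{new} contains the whole proof. Section~\ref{old} treats one-shot delivery and compares the proofs, and Section~\ref{end} closes with a question.

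\section{Preliminary}\label{pre}

\subsection{Coded caching}

We use the model of \cite[Definition V.1]{XXGL}. A server holds $N$ files. Each file consists of $F$ packets, which are elements of a field $\mathbb F$. In the \emph{placement phase}, each of $K$ users stores at most $MF$ of these packets; thus the placement is uncoded. In the \emph{delivery phase}, each user requests one file, and the server broadcasts at most $RF$ elements of $\mathbb F$. For every choice of requests, each user must recover its file from the broadcast and its cache. We call $M/N$ the \emph{memory ratio} and $R$ the \emph{rate}.

The delivery is \emph{one-shot} if every transmission is a sum of packets, and each missing packet is found by subtracting cached packets from a single transmission.

\subsection{The theorem of Xu, Xu, Ge and Liu}

An $(\alpha,\beta)$-\emph{only rainbow $3$-APs set} in $[n]=\{1,\dots,n\}$ is a set $B\subseteq[n]$ with $|B|\geq n-n^{\alpha}$, colored with at most $n^\beta$ colors so that every nonconstant $3$-term arithmetic progression in $B$ has three different colors. Pach and Tomon \cite{PT} constructed such sets, and Xu et al.\ turn each of them into a caching scheme. With the constants given in \cite{XXGL}, the outcome is as follows.

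\begin{thm}[{\cite[Theorems II.1 and V.1]{XXGL}}]\label{target}
Let $C$ be a sufficiently large integer, let $n=2K=C^d$, and put
\[
\alpha=1-\frac{1}{18C^6\ln C},\qquad \beta=\log_C\bigl(10\,C^{16/C}\log_2C\bigr).
\]
For every $N$ there is a coded caching scheme with $F=K$, $M/N\leq n^{\alpha}/K$ and $R\leq n^{1+\beta}/K$.
\end{thm}

The difficulty of this theorem lies in the existence of the rainbow set. We do not assume that such a set exists.

\subsection{A tail bound}

This is the only result that we quote without proof.

\begin{lem}[Hoeffding \cite{Hoe}]\label{hoef}
If $S$ is a sum of $d$ independent random variables with values in $[0,L]$, then $\Pr(|S-\mathbb ES|\geq t)\leq2e^{-2t^2/(dL^2)}$ for every $t>0$.
\end{lem}

\section{A polynomial scheme for coded caching}\label{new}

\subsection{The scheme}

Let $C\geq2$ and $d\geq1$ be integers, let $V=\{0,1,\dots,C-1\}^d$ and let $n=C^d$. Inner products and norms are Euclidean. For $x\in V$, let $\mu_x=\frac{C-1}{2}\sum_ix_i$. This is the mean of $\ip xy$ over $y\in V$.

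\begin{dfn}[Polynomial scheme]\label{scheme}
Take any set $A\subseteq V$ of size $K$. Label both the users and the packets of a file by $A$, so that $F=K$. Define a matrix $P$ with rows and columns indexed by $A$ by
\[
P(x,u)=
\begin{cases}
\displaystyle\frac1{d!}\prod_{j=1}^{d}\bigl(j-\ip{x}{x-u}\bigr), & \|u\|=\|x\|,\\[2mm]
0, & \|u\|\neq\|x\|.
\end{cases}
\]
A product of $d$ consecutive integers is divisible by $d!$. Hence $P$ is an integer matrix and can be read over $\mathbb F$.
\begin{enumerate}
\item \textbf{Placement phase:} User $x$ stores packet $y$ of every file if $|\ip xy-\mu_x|>d/2$.
\item \textbf{Delivery phase:} Let $w_u(y)$ be packet $y$ of the file requested by user $u$, and set $w_u(y)=0$ for $y\notin A$. For every $z\in V+V$ and every vector $b$ in a fixed basis of the row space of $P$ over $\mathbb F$, the server sends
\[
\sum_{u\in A}b(u)\,w_u(z-u).
\]
\end{enumerate}
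\end{dfn}

\begin{thm}\label{core}
In the polynomial scheme every user recovers its file. Each user stores at most $2ne^{-d/(2C^4)}$ packets of each file, and the server sends at most $dC^2\,8^dn$ packets.
\end{thm}

\begin{proof}
\emph{Decoding.} Suppose that user $x$ has not stored packet $y$. Row $x$ of $P$ is a combination of the basis vectors, so the transmissions for $z=x+y$ give the user
\[
\sum_{u\in A}P(x,u)\,w_u(y+x-u).
\]
The term $u=x$ is the wanted packet $w_x(y)$. If $u\neq x$ and $P(x,u)\neq0$, then $\|u\|=\|x\|$, so $\ip x{x-u}=\frac12\|x-u\|^2$ is a positive integer. As $P(x,u)\neq0$, it is none of $1,\dots,d$. Therefore
\begin{equation}\label{key}
\ip x{y+x-u}>\ip xy+d\geq\mu_x+d/2.
\end{equation}
So every other term is zero or known from the cache, and the user subtracts it.

\emph{Memory.} Fix $x$ and choose $y\in V$ uniformly. The products $x_iy_i$ are independent and lie in $[0,C^2]$. By Lemma~\ref{hoef} with $t=d/2$, at most $2ne^{-d/(2C^4)}$ points $y\in V$ satisfy $|\ip xy-\mu_x|>d/2$.

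\emph{Rate.} The matrix $P$ is block diagonal, with one block for each of the at most $d(C-1)^2+1\leq dC^2$ values of $\|x\|^2$. Within a block, every row is a polynomial of degree at most $d$ in $u_1,\dots,u_d$. There are $\binom{2d}{d}\leq4^d$ monomials of degree at most $d$, so $P$ has rank at most $dC^24^d$ over $\mathbb Q$. Its rank over $\mathbb F$ is no larger, because a minor that is zero in $\mathbb Z$ is zero in $\mathbb F$. Finally, $z$ takes $(2C-1)^d\leq2^dn$ values.
\end{proof}

\begin{example}
Take $C=4$, $d=2$, $A=V$ and $\mathbb F=\mathbb F_2$. The users of norm $2$ are $x=(2,0)$ and $u=(0,2)$. Their block of $P$ is
$\left(\begin{smallmatrix}1&3\\3&1\end{smallmatrix}\right)$,
which has rank one over $\mathbb F_2$. User $x$ stores the packets with $y_1\in\{0,3\}$, and user $u$ stores those with $y_2\in\{0,3\}$. For $z=(3,3)$, the transmission $w_x((1,3))\oplus w_u((3,1))$ serves both of them.
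\end{example}

\begin{rmk}
The server need not compute a basis. By Newton's interpolation formula, an integer-valued polynomial of degree at most $d$ on $\mathbb Z^d$ is an integer combination of the products $\prod_i\binom{u_i}{k_i}$ with $k_i\geq0$ and $\sum_ik_i\leq d$. So it suffices to send
\[
\sum_{u\in A:\ \|u\|^2=r}\binom{u_1}{k_1}\cdots\binom{u_d}{k_d}\,w_u(z-u)
\]
for all $z$, all values $r$ of the squared norm and all such $(k_1,\dots,k_d)$. The bound of Theorem~\ref{core} is unchanged. In characteristic two, each of these transmissions is an XOR of packets.
\end{rmk}

\subsection{The exponents}

It remains to write the two bounds as powers of $n$.

\begin{thm}\label{main}
Let $C\geq2$ and $d\geq1$ be integers, let $n=C^d$ and $1\leq K\leq n/2$, and put
\[
\alpha_0=1-\frac1{4C^4\ln C},\qquad\beta_0=\log_C10.
\]
For every $N$ and every field there is a coded caching scheme with uncoded placement, linear delivery, $F=K$, $M/N\leq n^{\alpha_0}/K$ and $R\leq n^{1+\beta_0}/K$.
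\end{thm}

\begin{proof}
Let $\theta=e^{-d/(4C^4)}$, so that $n^{\alpha_0}=\theta n$. If $\theta\geq1/2$, then $K\leq\theta n$ and every user may store everything. If $\theta<1/2$, apply Theorem~\ref{core}. Each user stores at most $2\theta^2n\leq\theta n$ packets of each file. Also $d>2C^4\geq32$, so
\begin{equation}\label{absorb}
dC^2\leq d^2\leq(5/4)^d.
\end{equation}
Hence the server sends at most $10^dn=n^{1+\beta_0}$ packets.
\end{proof}

Since $\alpha_0<\alpha$ and $\beta_0<\beta$, the case $K=n/2$ proves Theorem~\ref{target}. The other values of $K$ give the asymptotic form.

\begin{cor}
For every $\delta>0$ there is $\varepsilon>0$ such that, for all sufficiently large $K$ and all $N$, there is a coded caching scheme with $F=K$, $M/N\leq K^{-\varepsilon}$ and $R\leq K^{\delta}$.
\end{cor}

\begin{proof}
Fix $C$ with $\beta_0<\delta$, and let $n$ be the least power of $C$ with $n\geq2K$. Then $n<2CK$, so Theorem~\ref{main} gives $M/N=O_C(K^{\alpha_0-1})$ and $R=O_C(K^{\beta_0})$. Take $\varepsilon=(1-\alpha_0)/2$.
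\end{proof}

\section{Relation to existing schemes}\label{old}

The proof of Theorem~\ref{target} is complete, and nothing in this section is needed for it.

\subsection{One-shot delivery}

The scheme of \cite{XXGL} is one-shot, whereas the polynomial scheme need not be. This extra property can be had with the same placement. One replaces the polynomial by a greedy coloring, as in \cite{AMS,AS,PT}.

\begin{thm}
Theorem~\ref{main} holds with one-shot delivery if $\beta_0$ is replaced by $\log_C30$.
\end{thm}

\begin{proof}
As before, we may assume that $\theta<1/2$ and use the placement of Definition~\ref{scheme}. The number of $h\in\mathbb Z^d$ with $\|h\|^2\leq2d$ is at most
\[
\sum_{h\in\mathbb Z^d}2^{2d-\|h\|^2}\leq4^d\Bigl(\sum_{j\in\mathbb Z}2^{-|j|}\Bigr)^d=12^d.
\]
So we can greedily find a coloring $\chi$ of $A$ with at most $12^d$ colors in which distinct points $x,u$ of equal color satisfy $\|x-u\|^2>2d$. Give each missing packet $w_x(y)$ the label $(x+y,\|x\|^2,\chi(x))$, and send the sum of the packets with each label. If another pair $(u,v)$ has the same label as $(x,y)$, then $v=y+x-u$, $u\neq x$ and $\ip x{x-u}=\frac12\|x-u\|^2>d$. Thus \eqref{key} holds, and user $x$ has stored packet $v$. By \eqref{absorb}, there are at most $2^dn\cdot dC^2\cdot12^d\leq30^dn$ labels.
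\end{proof}

We have $C^{16/C}\log_2C\geq3$ for all $C\geq2$: the first factor is at least $4$ when $C\leq8$, and the second is at least $3$ when $C\geq8$. Hence $\log_C30\leq\beta$, and this scheme also meets the bounds of Theorem~\ref{target}.

\subsection{Schemes from a given rainbow set}

Read on its own, \cite[Theorem V.1]{XXGL} is a conditional statement about any given rainbow set. We include it for completeness. The argument is that of \cite{PT,XXGL}, and we claim nothing new for it.

\begin{prop}
Let $B\subseteq[2K]$ be an $(\alpha,\beta)$-only rainbow $3$-APs set with coloring $\chi$, where $\alpha$ and $\beta$ are arbitrary. Let user $x\in[K]$ store packet $y\in[K]$ of every file when $x+y\notin B$. Give each remaining pair the label $(x-y,\chi(x+y))$, and send the sum of the requested packets with each label. This is a one-shot scheme with $F=K$, $M/N\leq(2K)^{\alpha}/K$ and one transmission per label, so that $R\leq(2K)^{1+\beta}/K$.
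\end{prop}

\begin{proof}
For each $x$, at most $(2K)^\alpha$ values of $y$ have $x+y\notin B$, and there are at most $2K(2K)^\beta$ labels. If distinct pairs $(x,y)$ and $(u,v)$ share a label, then $v-y=u-x\neq0$. So $x+y$, $x+v$, $u+v$ is a progression whose ends have the same color. Hence $x+v\notin B$, and user $x$ has stored packet $v$.
\end{proof}

\subsection{Comparison of the proofs}

Table~\ref{tab} lists the steps of the two simplest earlier routes that we know, including the steps of the results they quote. All three proofs use a grid, a tail bound and the strict convexity of the Euclidean ball. In Section~\ref{new}, convexity enters only through the identity $\ip x{x-u}=\frac12\|x-u\|^2$ for vectors of equal norm. The count of monomials replaces the conflict graph, the bound on its degree and its coloring. Moreover, the placement test is centered at the user's own mean $\mu_x$. The tail bound therefore applies to each cache separately, whereas a count of missing edges bounds only the average cache.

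\begin{table}[!ht]
\caption{The steps of three proofs}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Step & \cite{PT} with \cite{XXGL} & \cite{AS} with \cite{STD} & Section~\ref{new}\\
\hline
Hoeffding's inequality & yes & yes & yes\\
Control of carries in base $C$ & yes & no & no\\
Distance estimate in a spherical shell & yes & yes & no\\
Count of lattice points in a ball & yes & yes & no\\
Greedy coloring & yes & yes & no\\
Conversion of another object into a scheme & rainbow set & protocol, then graph & no\\
Rank bound by counting monomials & no & no & yes\\
\hline
\end{tabular}
\end{table}

The saving is specific to coded caching. Section~\ref{new} constructs neither a rainbow set nor induced matchings, so it does not reprove the combinatorial theorems of \cite{AMS,PT}.

\section{Conclusion}\label{end}

An inner product test and one polynomial are enough for coded caching with $F=K$, rate $K^{\delta}$ and memory ratio $K^{-\varepsilon}$ when $K$ is large. As with the earlier constructions, the bounds are useful only for very large $K$, and they do not settle whether constant rate is possible with polynomial subpacketization. Our $\varepsilon$ is exponentially small in $1/\delta$, as it is in \cite{STD,XXGL}. Linear delivery leaves more freedom than a coloring does, which suggests the following problem.

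\begin{ques}
Is there a constant $c$ such that, for every small $\delta>0$ and all large $K$, some scheme with uncoded placement and linear delivery has $F=K$, $R\leq K^{\delta}$ and $M/N\leq K^{-\delta^{c}}$?
\end{ques}

\end{document}
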